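\documentclass[aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cK}{{\cal K}}
\newcommand{\ep}{\epsilon}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}
\title{Poisson statistics for the lattice QCD Dirac operator at large chemical potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The microscopic eigenvalue statistics of the staggered Dirac operator are determined for gauge group $SU(n)$, $n\geq3$, in the quenched and phase quenched theories. The gauge coupling and the even temporal extent are arbitrary but fixed, the spatial volume tends to infinity, and the chemical potential is fixed above a threshold that depends on the other parameters. We prove that with probability tending to one all eigenvectors are exponentially localized in space, and that every limiting eigenvalue distribution has a density with respect to area. Seen from a randomly chosen point of the complex plane the rescaled eigenvalues converge to a planar Poisson process. Their unfolded nearest neighbor distances follow the law $\frac{\pi}{2}x\,e^{-\pi x^2/4}$. No random matrix approximation is made. The place of sharp Wegner and Minami estimates is taken by a factorization property of the Dirac determinant on the complexified gauge group.
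\end{abstract}

\maketitle

The local fluctuations of a disordered spectrum are usually of one of two kinds. Eigenvalues with overlapping eigenvectors repel as in a random matrix, while those with eigenvectors localized in different regions are independent. For complex spectra the first alternative has been worked out in detail, beginning with Ginibre \cite{Gin} and including the crossover to real spectra \cite{FKS}. A principal application is Quantum Chromodynamics (QCD) with a chemical potential $\mu$, whose Dirac operator is not normal \cite{Steph}.

Akemann \cite{Ak} proposed a chiral model of complex eigenvalues in order to predict the microscopic correlations of this operator. Its weight was later recognized as the large argument form of the one that follows from a random Dirac matrix \cite{SV,Osb}. These results concern matrix models. For the lattice operator itself the information is numerical. Markum, Pullirsch and Wettig \cite{MPW} found that the spacing distribution passes from the Wigner to the Ginibre form as $\mu$ grows, and that at their largest value it resembles the planar Poisson law. As noted in \cite{Ak}, the spectrum has by then contracted to a thin ring. This last regime lies outside the model of \cite{Ak}, whose eigenvalues fill an ellipse and repel. In \cite{MPW} it was attributed tentatively to the dominance of forward hopping in time and to saturation, and the mechanism was left open.

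Dominance of the forward hopping cannot by itself explain a planar Poisson law. That term has its spectrum on a circle, and together with the backward hopping on an ellipse. A two-dimensional density can only come from the spatial hopping. This term also couples the eigenvalues, and at fixed $\mu$ it is arbitrarily large compared with their spacing.

The known localization results do not settle the question. For the self-adjoint Anderson model the fractional moment bounds of Aizenman and Molchanov \cite{AM} lead to Poisson statistics through Minami's estimate \cite{Min}, which relies on rank one disorder. Fractional moments were extended to Hermitian matrix potentials in \cite{ESS}, and level spacing estimates beyond rank one were found for other self-adjoint models in \cite{IM,DE}. Without self-adjointness, the complex eigenvalues of the Hatano--Nelson chain are regularly spaced along curves \cite{GK}, and Poisson statistics were recently obtained for one-dimensional Gaussian block band matrices \cite{Han}. In lattice gauge theory the random variables are unitary matrices, and they are not independent. We know of no earlier proof of the local statistics at $\mu\neq0$ for a fixed gauge group.

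In this paper we treat the ring regime directly in the lattice theory, in any dimension and at any gauge coupling. We need neither uniqueness of the Gibbs state nor decay of its correlations. The chemical potential is large in lattice units, so nothing is claimed about the continuum limit or about the Ginibre regime. As in \cite{Ak}, dynamical quarks enter through the modulus of their determinant. The configurations of \cite{MPW} were generated with a determinant taken at $\mu=0$, which is a different measure from ours.

\medskip
Let us define the model. Space is the torus $\Lambda=(\mathbb{Z}/L\mathbb{Z})^d$ with the maximum distance and volume $V=L^d$. Time is direction $d+1$ and has $N_t$ sites. Both $L$ and $N_t$ are even. With links $U_\nu(x)\in SU(n)$, signs $\eta_\nu(x)=(-1)^{x_1+\dots+x_{\nu-1}}$ and antiperiodic boundary conditions in time, the staggered operator is \cite{HK}
\be
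(D\psi)(x)=\frac12\sum_{\nu=1}^{d+1}\eta_\nu(x)\left[e^{\mu\delta_{\nu,d+1}}U_\nu(x)\psi(x+\hat\nu)-e^{-\mu\delta_{\nu,d+1}}U_\nu(x-\hat\nu)^{-1}\psi(x-\hat\nu)\right].
\ee
Averages $\langle\cdot\rangle$ are taken with the product Haar measure and the normalized weight
\be
{\cal Z}^{-1}\,|\det(D+m)|^{a}\,\exp\Big[\frac{\beta}{n}\sum_{\rm plaquettes}\mathrm{Re}\,\tr\,U_{\rm plaq}\Big],
\label{weight}
\ee
where $a=0$ is the quenched theory. We put $\ep=e^{-\mu}$ and work with
\be
M=2\ep D=T-\ep^2T^{-1}+\ep S .
\ee
Here $T$ is the unitary forward hopping in time and $S$ is the anti-Hermitian spatial hopping, $\|S\|\leq2d$. Thus the spectrum lies in the ring $\big||z|-1\big|\leq(2d+1)\ep$. For small $\ep$ this ring is contained in $\cA=\{\frac12\leq|z|\leq\frac32\}$. The $N_t$ sites above $X\in\Lambda$ form the \emph{column} $X$. A vector has a component $\psi(X)\in\CC^q$ in each column, with $q=nN_t$, and $T=\bigoplus_XT_X$.

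Let $\xi=\sum_j\delta_{\lambda_j}$ count the $qV$ eigenvalues of $M$ with algebraic multiplicity. Fix a smooth $\phi\geq0$ supported in the unit disc, with $\phi(0)>0$ and $\int\phi=1$, and put $\phi_h=h^{-2}\phi(\cdot/h)$. Each configuration is unfolded with its own smoothed density $\rho_h$, and it is probed on the microscopic scale around a point $z$ by test functions $f$:
\be
\rho_h=\frac1V\,\xi*\phi_h\ ,\qquad \xi[f](z)=\int f\big(\sqrt V(\lambda-z)\big)\,\xi(d\lambda)\ .
\ee
The second notation will be used for other measures too. The unfolded nearest neighbor distances are $x_j=2\sqrt{V\rho_h(\lambda_j)}\,\min_{k\neq j}|\lambda_k-\lambda_j|$. Our result is the following.

\medskip\noindent
{\bf Theorem.} {\it Fix $d\geq1$, $n\geq3$, an even $N_t\geq2$, a real $\beta$, and $a,m\geq0$. There is a $\mu_0$ such that the following holds for every fixed $\mu\geq\mu_0$ as $L\to\infty$.

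(i) With probability tending to one every eigenvector of $M$ satisfies $\|\psi(X)\|\leq e^{-|X-X_0|}\|\psi(X_0)\|$ for $|X-X_0|\geq C\log L$, where $X_0$ is a column of maximal norm.

(ii) Every subsequential limit in law of $\xi/V$ has almost surely a density $\rho$ with respect to area.

(iii) For all smooth $f\geq0$ and continuous $\varphi$, both of compact support,
\be
\lim_{h\to0}\limsup_{L\to\infty}\left\langle\left|\int d^2z\,\varphi(z)\left(e^{-\xi[f](z)}-e^{-\rho_h(z)\int(1-e^{-f})}\right)\right|\right\rangle=0\ .
\label{poisson}
\ee

(iv) For every $x>0$,
\be
\lim_{h\to0}\limsup_{L\to\infty}\left\langle\left|\frac{\#\{j:x_j>x\}}{qV}-e^{-\pi x^2/4}\right|\right\rangle=0\ .
\label{spacing}
\ee}

The second exponential in eq.~(\ref{poisson}) is the Laplace functional of a homogeneous Poisson process of intensity $\rho_h(z)$. Statement (iii) therefore determines the whole local point process of a single typical configuration, after an average over the reference point. Eq.~(\ref{spacing}) is the law with which the data were compared in \cite{MPW}.

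The derivation has three stages. We first prove localization and compare the spectrum with that of smaller cubes. We then show by an algebraic argument that an eigenvalue which lives in a cube is generically simple, and moves in two independent directions when the links of that cube are varied. Finally we make this uniform in the volume and add up many independent cubes.

\medskip
Only the temporal links are needed as a source of randomness. We freeze the spatial links, and all estimates will be uniform in them. Let $u_X\in\cK=SU(n)^{N_t}$ be the temporal links of column $X$, and let $u_A$ be those of a set $A\subset\Lambda$. Unless a further dependence is indicated, constants $C,c>0$ depend only on $d,n,N_t,\beta,a,m$ and on test functions.

We have $M+2\ep m=T\,[1+\ep T^{-1}(S+2m-\ep T^{-1})]$ and $|\det T|=1$. For small $\ep$ the trace of the logarithm of the bracket has a convergent expansion in closed paths. Hence the logarithm of the weight (\ref{weight}) is, up to a constant, a sum $\sum_A\Phi_A(u_A)$ with
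\be
\sum_{A\ni X}e^{\mathrm{diam}\,A}\,\|\Phi_A\|_{C^1}\leq C\ .
\ee
We discard the terms with $\mathrm{diam}\,A>\log^2L$. This changes the measure by $o(1)$ in total variation and affects none of the claims. Two properties of the resulting measure are used. Given the other columns, $u_A$ has a density whose upper bound, positive lower bound and Lipschitz constant depend only on $|A|$. Sets of columns at mutual distance greater than $\log^2L$ are independent given all remaining columns.

Write $M_A$ for the restriction of $M$ to the columns in $A$. Its spectrum is $\sigma_A\subset\cA$, its eigenvalue counting measure is $\xi_A$, and $G_A(X,Y;z)$ are the $q\times q$ blocks of $(M_A-z)^{-1}$. The first step adapts the argument of \cite{AM} in the form given in \cite{ESS}, which needs no a priori bound on the diagonal blocks.

\medskip\noindent
{\bf Lemma 1.} {\it There is an $s\in(0,\frac18]$ such that for small $\ep$, all $X,Y\in A\subset\Lambda$ and $|z|\leq3$,
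\be
\big\langle\|G_A(X,Y;z)\|^s\big\rangle\leq Ce^{-|X-Y|}\ .
\label{fm}
\ee
The same bound holds conditionally on the columns outside $A$.}

\medskip\noindent{\it Proof.}
For each finite dimensional space of polynomials on a compact connected matrix group there are $C,\kappa>0$ such that its nonzero elements satisfy
\be
\mathrm{Haar}\{|P|\leq t\|P\|_\infty\}\leq Ct^\kappa\ .
\label{sublevel}
\ee
Indeed, by analyticity and by compactness of the group and of the unit sphere, some directional derivative of bounded order of the real or imaginary part of $P/\|P\|_\infty$ is locally bounded below. One then applies the one-dimensional bound $|\{|g|\leq t\}|\leq C_kt^{1/k}$, valid when $|g^{(k)}|\geq1$ \cite{CCW}. We take the polynomials of degree at most $q$ in the entries of $u_X$ and their conjugates, and set $s=\min(\kappa/2,1/8)$. Then
\be
\int_\cK|P|^{-s}\leq C\|P\|_\infty^{-s}\ .
\label{neg}
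\ee

Consider the column with all links equal to $1$, and the column in which one of these links is replaced by $e^{2\pi i/n}$. The two spectra of $T_X$ are disjoint, so one of them has distance at least $c$ from $z$. Thus $\|\det(T_X-z)\|_\infty\geq c$. Making this choice in all columns gives a point $u^0$ where $\det(M_A-z)\neq0$, provided $\ep$ is small. Apply eq.~(\ref{neg}) to one column after another, each time bounding the supremum from below by the value at $u_X^0$. This shows that $|\det(M_A-z)|^{-s}$ is integrable. The left side $b(X)$ of eq.~(\ref{fm}) is therefore finite.

As a function of $u_X$ alone $G_A(X,Y;z)=P/Q$, with a matrix $P$ and a scalar $Q$ of degree at most $q$. By eq.~(\ref{sublevel}), on a set of Haar measure $\frac12$ both $|\det(T_X-z)|\geq c$ and $\|P\|\geq c\|P\|_\infty$. Together with eq.~(\ref{neg}) this gives
\be
\int_\cK\|P/Q\|^s\leq C\,\frac{\|P\|_\infty^s}{\|Q\|_\infty^s}\leq C\int_\cK\|(T_X-z)P/Q\|^s\ .
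\ee
The same holds for the conditional law of $u_X$. Inserting $(T-z)G_A=1+(\ep^2T^{-1}-\ep S)G_A$ we obtain
\be
b(X)\leq C\delta_{XY}+C\ep^s\sum_{X'\in A,\ |X'-X|\leq1}b(X')\ .
\ee
Multiply by $e^{|X-Y|}$ and take the maximum over $X$. For small $\ep$ the last term is absorbed on the left. \done

Three consequences will be used repeatedly. First, $\|(M_A-z)^{-1}\|\geq1/\dist(z,\sigma_A)$. If $A$ and $A'$ are disjoint we may condition on $u_{A'}$, and Markov's inequality gives
\be
\mathrm{Prob}\{\dist(\sigma_A,\sigma_{A'})\leq\delta\}\leq C|A||A'|\,\delta^s\ .
\label{wegner}
\ee
Second, define
\be
W_A=\sum_{X,Y\in A}e^{|X-Y|/2}\int_{|z|<3}d^2z\,\|G_A(X,Y;z)\|^s\ ,\qquad\langle W_A\rangle\leq C|A|\ .
\label{W}
\ee
The function $\|G_A(X,Y;z)\|^s$ is subharmonic off $\sigma_A$. For every $|z|\leq2$ and $\delta\leq1$ with $\dist(z,\sigma_A)\geq\delta$, the mean value inequality therefore yields
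\be
\|G_A(X,Y;z)\|\leq(W_A/\delta^2)^{1/s}\,e^{-4|X-Y|}\ .
\label{decay}
\ee
This is our substitute for the spectral theorem. Third, for the same $z$ let $(M_{A'}-z)\psi=0$ on a larger set $A'\supset A$. If $X\in A$ has distance at least $w$ from $A'\setminus A$, solving the equation inside $A$ gives
\be
\|\psi(X)\|\leq C|A|\,(W_A/\delta^2)^{1/s}\,e^{-4w}\max_Y\|\psi(Y)\|\ ,
\label{maxp}
\ee
where $Y$ runs over the columns of $A'\setminus A$ adjacent to $A$.

Statement (i) now follows by the two-cube argument of multiscale analysis \cite{vDK}. Put $\ell=\lceil C_0\log L\rceil$ and $\delta=V^{-3/s}$. By eqs.~(\ref{wegner}) and (\ref{W}), with probability tending to one all cubes of radius $\ell$ have $W\leq V^2$, and the spectra of any two disjoint ones are more than $2\delta$ apart. Choose $C_0$ so large that the factor in eq.~(\ref{maxp}) at the center of such a cube is at most $e^{-2(\ell+1)}$. Since $X_0$ is a maximum, the eigenvalue must lie within $\delta$ of the spectrum of the cube around $X_0$. Hence eq.~(\ref{maxp}) applies to the cube around every $X$ with $|X-X_0|>2\ell$. Iteration gives $\|\psi(X)\|\leq e^{-2(|X-X_0|-2\ell)}\|\psi(X_0)\|$, which is the claim for $|X-X_0|\geq4\ell$.

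\medskip
The eigenvectors of $M$ are not orthogonal, so their localization does not tell us how many eigenvalues belong to a region. We count them with determinants instead. Let $Q_X$ be the cube of radius $\ell\geq1$ around $X$.

\medskip\noindent
{\bf Lemma 2.} {\it Let $A_1,A_2,\dots$ be disjoint subsets of $A$, and let $b$ be the number of $X\in A$ for which $Q_X$ lies in none of the $A_i$. For smooth $f$ of compact support, and $r$ so small that $f_r=r^{-2}f(\cdot/r)$ is supported in $|z|\leq\frac12$,
\be
\Big\langle\big\|\big(\xi_A-\textstyle\sum_i\xi_{A_i}\big)*f_r\big\|_1\Big\rangle\leq C\big(b\,\ell^d+|A|\,r^{-2}e^{-\ell/2}\big)\ .
\label{compare}
\ee}

\noindent{\it Proof.}
Order the columns of $\Lambda$. For $X\in A$ put $A^X=\{Y\in A:Y\geq X\}$ and
\be
\Psi_A^X(z)=\log\left|\frac{\det(M_{A^X}-z)}{\det(M_{A^X\setminus\{X\}}-z)}\right|=-\log|\det G_{A^X}(X,X;z)|\ .
\ee
Then $2\pi\xi_A=\sum_{X\in A}\Delta\Psi_A^X$, and likewise for each $A_i$. Let $g$ and $g'$ be the diagonal blocks appearing in $\Psi_A^X$ and $\Psi^X_{A\cap Q_X}$. We have
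\be
|\Psi_A^X-\Psi_{A\cap Q_X}^X|\leq q\log\Big[1+\|g-g'\|\big(\|g^{-1}\|+\|g'^{-1}\|\big)\Big]\ .
\ee
By the resolvent identity $g-g'$ is a sum of $O(\ell^{d-1})$ terms, each containing two resolvent blocks across a distance of at least $\ell$. By the Schur complement formula and Lemma 1, $g^{-1}$ and $g'^{-1}$ have bounded moments of order $s$. With $\log(1+x)\leq Cx^{s/3}$ and H\"older's inequality we get $\langle|\Psi_A^X-\Psi^X_{A\cap Q_X}|\rangle\leq Ce^{-\ell/2}$ for $|z|\leq3$.

All measures $\Delta\Psi$ are supported in $\cA$, and $(\Delta\Psi)*f_r=\Psi*\Delta f_r$. So we may replace every $\Psi$ by its version restricted to $Q_X$, at the cost of the second term in eq.~(\ref{compare}). After this replacement the contributions of $X$ to $\xi_A$ and to $\xi_{A_i}$ cancel when $Q_X\subset A_i$. Each of the other $b$ columns contributes a measure of total variation at most $C\ell^d$. \done

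For $f=\phi$ this estimate produces a matching. Let $e$ be the norm inside the average in eq.~(\ref{compare}). The $\xi_A$-measure of any set exceeds the $\sum_i\xi_{A_i}$-measure of its closed $2r$-neighborhood by at most $e$. By the deficiency form of Hall's marriage theorem, all but at most $e$ eigenvalues of $M_A$ can be mapped injectively to eigenvalues of the $M_{A_i}$ within distance $2r$, multiplicities being counted.

\medskip
We come to the algebraic part, which is the only place where $n\geq3$ is needed. Let $B$ be a cube of side at least $4$, and let $B^\circ$ be $B$ without its outermost layer $\partial B$. The rest of the lattice acts on $B$ through a self-energy $\Sigma$, a matrix whose nonzero blocks have both indices in $\partial B$. For an arbitrary such matrix and $z\in\cA$ consider
\be
P(u_B)=\det(M_B-z-\Sigma)\ ,\qquad P^\partial(u_{\partial B})=\det(M_{\partial B}-z-\Sigma)\ .
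\ee
Both extend to polynomial functions on the complexified group $SL(n,\CC)^{N_t|B|}$. Its coordinate ring has unique factorization, as for every simply connected semisimple group \cite{Pop}. Let $P^*$ be the polynomial that equals the complex conjugate of $P$ on $\cK^B$. It is obtained from $P$ by substituting $T^{-1}-\ep^2T-\ep S$, $\bar z$ and $\Sigma^\dagger$ for $M$, $z$ and $\Sigma$. A repeated factor of $P$ would signal a persistent degeneracy. A factor shared with $P^*$ would allow eigenvalues to be confined to a curve.

\medskip\noindent
{\bf Lemma 3.} {\it Let $0<\ep<\frac14$. Then $P\neq0$, and every irreducible factor $g$ of $P$ such that $g^2$ divides $PP^*$ is a factor of $P^\partial$.}

\medskip\noindent{\it Proof.}
Take $X\in B^\circ$ and a nearest neighbor $Y\in B^\circ$. After a gauge transformation in column $Y$ the spatial links between them equal $1$. Set all temporal links of $X$ equal to $\mathrm{diag}(v_1,\dots,v_n)$ and those of $Y$ equal to $\mathrm{diag}(w_1,\dots,w_n)$, where $\prod v_i=\prod w_i=1$. Set those of all other columns equal to $\Theta=\mathrm{diag}(\theta,\dots,\theta,\theta^{1-n})$. For a polynomial $g$ let $[g]$ be the coefficient of the highest power of $\theta$ after this substitution. It is a Laurent polynomial in $v$ and $w$, and $[gg']=[g][g']$.

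In a column carrying $\Theta$, divide the rows of the first $n-1$ colors by $\theta$ and those of the last color by $\theta^{n-1}$. As $\theta\to\infty$ these rows reduce to an invertible diagonal block. Hence $[P]$ is a nonzero constant times $\det(M_{\{X,Y\}}-z)$, whatever $\Sigma$ is, and similarly for $[P^*]$. A Fourier transformation in time gives, up to nonzero constants,
\be
[P]=\prod_{i=1}^n\ \prod_{\omega^{N_t}=-1}Q(\omega v_i,\omega w_i)\ ,\qquad
[P^*]=\prod_{i=1}^n\ \prod_{\omega^{N_t}=-1}Q^*(\omega v_i,\omega w_i)\ ,
\label{twocol}
\ee
where $E(v)=v-\ep^2/v$ and
\be
Q(v,w)=\big(E(v)-z\big)\big(E(-w)-z\big)+\ep^2\ ,\qquad
Q^*(v,w)=\big(E(1/v)-\bar z\big)\big(E(-1/w)-\bar z\big)+\ep^2\ .
\ee
In particular $P\neq0$.

We claim that $[P][P^*]$ has no repeated factor. The solutions $t_1,t_2$ of $E(t)=z$ have different moduli, because $t_1t_2=-\ep^2$ and $|t_1+t_2|=|z|>2\ep$. For large $w$ each of $Q(\omega v,\omega w)$ and $Q^*(\omega v,\omega w)$ has two roots in $v$, of the form $v_\infty(1+c_\infty/w+O(w^{-2}))$. Expansion gives
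\be
Q:\quad v_\infty=\frac{t_j}{\omega}\ ,\quad|c_\infty|=\frac{\ep^2}{|t_1-t_2|}\ ;\qquad\qquad
Q^*:\quad v_\infty=\frac{1}{\omega\bar t_j}\ ,\quad|c_\infty|=\frac{1}{|t_1-t_2|}\ .
\label{branches}
\ee
Within each family the $2N_t$ values of $v_\infty$ are distinct. The two families differ in $|c_\infty|$, since $\ep\neq1$. Thus all $4N_t$ roots are distinct for large $w$. Neither $Q$ nor $Q^*$ vanishes identically on a line $w=\mathrm{const}$. So $\prod_\omega(QQ^*)(\omega v,\omega w)$ has no repeated factor. For $n\geq3$ the four variables $v_i,w_i,v_k,w_k$ of two different colors are part of a coordinate system of the torus. Factors of different colors are therefore coprime, and the claim follows.

If $g^2$ divides $PP^*$, then $[g]$ must be a unit, that is, a monomial. We show that this forces $g$ to be independent of $u_X$. Let $\deg g$ be the least total degree in the entries of $u_X$ of a polynomial representing $g$. This degree is additive under products, because the associated graded ring is obtained by replacing the relations $\det U=1$ in column $X$ by $\det U=0$, and is an integral domain. The determinant $P$ is a sum of products which contain, for each link $U$, at most one minor of $U$ and one minor of $U^{-1}$. On $SL(n,\CC)$ each such minor has degree at most $n-1$. Hence $\deg P\leq2(n-1)N_t$.

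Now multiply $v_i$ by $\tau^{1-n}$ and the other $v_k$ by $\tau$, and let $\deg_i$ denote the highest power of $\tau$ that results. It is additive, and $\deg_i[g]\leq\deg g$. Eq.~(\ref{twocol}) shows that $\deg_i[P]=2(n-1)N_t$. Writing $P=gg'$ we find
\be
2(n-1)N_t=\deg_i[g]+\deg_i[g']\leq\deg g+\deg g'=\deg P\leq2(n-1)N_t\ .
\ee
So $\deg_i[g]=\deg g$ for every $i$. For a monomial $\sum_i\deg_i=0$, and therefore $\deg g=0$.

Since $X\in B^\circ$ was arbitrary, $g$ depends only on $u_{\partial B}$. Set all temporal links of $B^\circ$ equal to $\Theta$ in $P=gg'$. The leading coefficient of $P$ in $\theta$ is a nonzero constant times $P^\partial$, so $g$ divides $P^\partial$. \done

The true self-energy depends on $z$, and its poles accumulate as the volume grows. It can be controlled only on a set with many holes. The next lemma is formulated for this situation. Fix $\ep$, the cube $B$, and positive constants $c_*,K_0,K_1,\dots$ An \emph{environment} consists of the spatial links and signs in $B$, a compact set $\cE\subset\cA$, and a smooth self-energy $\Sigma(z)$ on $\CC$. We require that $\|\Sigma\|_{C^j}\leq K_j$ for all $j$ and that $\partial_{\bar z}\Sigma$ vanish to infinite order on $\cE$. Let $F(u,z)$ and $F^\partial(u,z)$ be $P$ and $P^\partial$ with $\Sigma=\Sigma(z)$, and put $J=|d_u\mathrm{Re}F\wedge d_u\mathrm{Im}F|$. Define
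\be
Z_t=\big\{u\in\cK^B:\ \mbox{for some }z\in\cE,\quad F=0,\quad|F^\partial|\geq c_*,\quad|\partial_zF|\,J\leq t\big\}\ .
\ee

\medskip\noindent
{\bf Lemma 4.} {\it The Haar measure of $Z_t$ tends to zero as $t\to0$, uniformly over all environments.}

\medskip\noindent{\it Proof.}
Take any sequence of environments and $t_i\to0$. Along a subsequence the links converge, the sets $\cE$ converge in the Hausdorff metric, and the $\Sigma$ converge locally with all derivatives. The limit is an environment, and a point lying in infinitely many $Z_{t_i}$ lies in its $Z_0$. By Fatou's lemma it suffices to show that $Z_0$ is a null set for each environment.

For $u\in Z_0$ and a corresponding $z$, let $k\geq1$ be the first order at which $\partial_z^kF(u,z)\neq0$. Suppose first that there is no such $k$. Then $|F(u,z')|\leq C_j|z'-z|^j$ for every $j$. By Lemma 3 and continuity, $\|F(\cdot,z')\|_\infty$ is bounded below on $\cA$. Cover $\cE$ by $O(\delta^{-2})$ discs of radius $\delta$ and apply eq.~(\ref{sublevel}) on $\cK^B$ at their centers. These $u$ then have measure $O(\delta^{\kappa j-2})$, where $\kappa$ depends on $B$ only. Taking $j$ large and $\delta\to0$ shows that they form a null set.

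For finite $k$ we apply the implicit function theorem to $\partial_z^{k-1}F=0$. It shows that the pairs $(u,z)$ lie on countably many graphs of smooth local functions. So if $Z_0$ is not null, there are one such function $\lambda$, one $k$, and a set $Z$ of positive measure on which $(u,\lambda(u))$ is a pair of order $k$.

A smooth function that vanishes on $Z$ has zero Taylor series at every density point $u_0$ of $Z$. Put $z_0=\lambda(u_0)$. The Taylor series of $F$ at $(u_0,z_0)$ does not involve $\bar z$, and $\partial_z^jF(u,\lambda(u))$ vanishes on $Z$ for $j<k$. Hence $F$ equals $(z-\lambda(u))^k$ times a unit, as a formal power series. Setting $z=z_0$ gives
\be
P=y^k\times\mbox{unit}\ ,
\label{formal}
\ee
where $P=F(\cdot,z_0)$ and $y$ is the Taylor series of $\lambda-z_0$. Since $P\neq0$ we have $y\neq0$. It follows that $d\lambda$ cannot vanish on a subset of $Z$ of positive measure. We may thus choose $u_0$ with $d\lambda(u_0)\neq0$, and use $y$ as one of the formal coordinates.

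If $k\geq2$, then $y$ divides $P$ and all its first derivatives. If $k=1$, then $J=0$ and $d_uF=-\partial_zF\,d\lambda$ on the graph over $Z$, so that $dy\wedge d\bar y=0$ formally. Then $\bar y$ is a series in $y$ without constant term, and by eq.~(\ref{formal}) $y$ divides both $P$ and $P^*$.

On the other hand $P^\partial(u_0)\neq0$. By Lemma 3 no irreducible factor of $P$ that vanishes at $u_0$ is repeated or divides $P^*$. In the local ring of the complexified group at $u_0$, the relevant ideal $(P,dP)$ or $(P,P^*)$ therefore has height at least two. Heights are preserved under completion \cite{Mat}, and the completion is our ring of formal series. An ideal of height at least two is not contained in the principal ideal $(y)$. This contradiction proves the lemma. \done

We next show that almost every eigenvalue of a large cube sees such an environment around a cube $B$ of bounded size. For an integer $R$ put
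\be
R_k=R^{2^k}\ ,\qquad p=(5d+1)/s\ ,\qquad\delta_k=R_k^{-p}\ ,\qquad r_k=\exp\big(-R_k^{1/(4d)}/8\big)\ .
\ee

\medskip\noindent
{\bf Lemma 5.} {\it Fix a small $\ep$. For each $\alpha>0$ there are $R$ and $K$ with the following property for all large $N$. Let $\Omega$ be a cube of side $R_N\leq L/2$, and condition on the columns outside $\Omega$. There is a measure $0\leq\gamma\leq\xi_\Omega$, determined by $u_\Omega$, such that

(a) $\langle(\xi_\Omega-\gamma)(\CC)\rangle\leq\alpha|\Omega|$;

(b) every atom of $\gamma$ is a simple eigenvalue of $M_\Omega$, at distance at least $\delta_N/8$ from all others;

(c) $\langle\gamma\rangle$ has a density $H\leq K|\Omega|$, and $\|H(\cdot+\zeta)-H\|_1\leq K|\Omega||\zeta|$ for all $\zeta\in\CC$.}

\medskip\noindent{\it Proof.}
Throughout $R$ is large. Call $\Omega$ a cube of level $N$. In each cube of level $k+1$ place a grid of cubes of level $k$ and side $R_k$, at distance at least $R_k^{1/2}$ from one another and from its complement. This can be done leaving a fraction at most $CR_k^{-1/2}$ uncovered. For a cube $B$ of level $0$ let $\Omega_k$, $1\leq k\leq N$, be the cube of level $k$ that contains it, and put $\Omega_0=B^\circ$.

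We first assign eigenvalues to the cubes $B$. Apply Lemma 2 and the matching to each cube of level $k+1$ and its cubes of level $k$, using the interiors $B^\circ$ when $k=0$. Take $\ell=\lfloor R_k^{1/(4d)}\rfloor$ and $r=r_k$. On average at most $C|\Omega|R_k^{-1/4}$ eigenvalues remain unmatched at this level. Composing the matchings, we assign all but an average of $C|\Omega|R^{-1/4}$ eigenvalues of $M_\Omega$ to cubes $B$, at most $q|B|$ to each. An eigenvalue $\lambda$ assigned to $B$ satisfies
\be
\dist(\lambda,\sigma_{\Omega_k})\leq4r_k\ ,\qquad0\leq k\leq N\ .
\label{chain}
\ee

Call $B$ \emph{good} if $\dist(\sigma_{B^\circ},\sigma_{\Omega_2\setminus B})\geq\delta_0$ and if for $2\leq k\leq N$
\be
W_{\Omega_k\setminus B},\ W_{\Omega_k\setminus B^\circ},\ W_{\Omega_k\setminus\Omega_{k-2}}\leq R_k^p\ ,\qquad
\dist(\sigma_{\Omega_{k-2}},\sigma_{\Omega_k\setminus\Omega_{k-2}})\geq\delta_{k-2}\ .
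\label{good}
\ee
By eqs.~(\ref{wegner}) and (\ref{W}) this fails with probability at most $C/R$. Let $B_*$ stand for either $B$ or $B^\circ$. We claim that an eigenvalue assigned to a good cube obeys
\be
\dist(\lambda,\sigma_{\Omega_k\setminus B_*})\geq\delta_k\ ,\qquad2\leq k\leq N\ .
\label{nonres}
\ee
For $k=2$ the distance is at least $\delta_0-4r_0\geq\delta_2$. Suppose the claim holds for $k$, and that $M_{\Omega_{k+1}\setminus B_*}$ has an eigenvalue $z$ with $|z-\lambda|<\delta_{k+1}$. By the hypothesis and eqs.~(\ref{chain}) and (\ref{good}), $z$ has distance at least $\delta_k/2$ from the spectra of both $\Omega_k\setminus B_*$ and $\Omega_{k+1}\setminus\Omega_{k-1}$. The complements of these two sets in $\Omega_{k+1}\setminus B_*$ are at least $R_{k-1}^{1/2}$ apart. So at a maximum of the eigenvector, eq.~(\ref{maxp}) applies to one of the two sets with $w=R_{k-1}^{1/2}/2$. Its factor is a fixed power of $R_{k-1}$ times $e^{-4w}$ and is less than one. This is impossible, and the claim follows by induction.

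We now construct the environment of $B$. If $W_{\Omega_k\setminus B}\leq R_k^p$ for all $2\leq k\leq N$, let
\be
\cE_B=\big\{z\in\cA:\ \dist(z,\sigma_{\Omega_k\setminus B})\geq\delta_k\ \mbox{ for }2\leq k\leq N\big\}\ ,
\ee
and otherwise let $\cE_B$ be empty. Let $\Sigma_k(z)=\ep^2SG_{\Omega_k\setminus B}(z)S$, restricted to $B$. These objects do not depend on $u_B$, and
\be
\det(M_\Omega-z)=\det(M_{\Omega\setminus B}-z)\,\det\big(M_B-z-\Sigma_N(z)\big)\ .
\label{schur}
\ee
The cube $B$ has distance at least $R_k^{1/8}$ from the complement of $\Omega_{k-1}$. For $k\geq3$ and $z$ within $\delta_k/2$ of $\cE_B$, the resolvent identity and eq.~(\ref{decay}) thus give
\be
\|\Sigma_k(z)-\Sigma_{k-1}(z)\|\leq\exp\big(-R_k^{1/8}\big)\ .
\label{tele}
\ee
Within $\delta_2/2$ of $\cE_B$ the norm of $\Sigma_2$ is bounded in terms of $R$. We fill the holes smoothly, as is familiar from KAM theory \cite{Pos}. Take cutoffs $\chi_k$ which equal $1$ within $\delta_k/8$ of $\cE_B$, vanish beyond $\delta_k/4$, and have derivatives of order $j$ bounded by $C_j\delta_k^{-j}$. Put
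\be
\Sigma=\chi_2\Sigma_2+\sum_{k=3}^N\chi_k(\Sigma_k-\Sigma_{k-1})\ .
\ee
By eq.~(\ref{tele}) and Cauchy's estimates $\|\Sigma\|_{C^j}\leq K_j$, with $K_j$ depending on $R$ but not on $N$. Within $\delta_N/8$ of $\cE_B$ we have $\Sigma=\Sigma_N$. There $F$ is holomorphic in $z$, and by eq.~(\ref{schur}) its zeros are the eigenvalues of $M_\Omega$ with their multiplicities.

If $\lambda$ is assigned to a good $B$, then $\lambda\in\cE_B$ by eq.~(\ref{nonres}). Moreover $1/F^\partial(u_B,\lambda)$ is the determinant of the block of $G_{\Omega\setminus B^\circ}(\lambda)$ on $\partial B$. The argument for eq.~(\ref{tele}), now with $B_*=B^\circ$, bounds this block in terms of $R$ alone. Hence $|F^\partial(u_B,\lambda)|\geq c_*$, with $c_*>0$ independent of $N$. By Lemma 4 and the bound on the conditional density of $u_B$, we can choose $t>0$ independently of $N$ so that $\mathrm{Prob}\{u_B\in Z_t\}\leq1/R$.

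Let $\chi$ be smooth with values in $[0,1]$, equal to $0$ on $[0,\frac12]$ and to $1$ on $[1,\infty)$. We define
\be
\gamma=\sum_B\gamma_B\ ,\qquad\gamma_B=\sum_{\lambda\in\cE_B,\ F(u_B,\lambda)=0}\chi\big(|\partial_zF|^2J^2/t^2\big)\,\delta_\lambda\ .
\ee

To see that $\gamma\leq\xi_\Omega$ we check that no eigenvalue lies in two of the sets $\cE_B$. Let $\lambda\in\cE_B$ have an eigenvector with maximum at $X$, and suppose $\dist(X,B)\geq R^{1/2}/2$. Let $k\geq2$ be the least index with $X\in\Omega_{k-1}$, or $k=N$ if that index exceeds $N$. Then $X$ has distance at least $R_k^{1/16}/2$ from both $B$ and $\Omega\setminus\Omega_k$. Eq.~(\ref{maxp}) with $A=\Omega_k\setminus B$ gives a contradiction. So $\dist(X,B)<R^{1/2}/2$, and this determines $B$.

An eigenvalue assigned to a good $B$ with $u_B\notin Z_t$ is simple and has weight one. The left side of (a) is therefore at most $C|\Omega|R^{-1/4}$, and we fix $R$ so that this is at most $\alpha|\Omega|$.

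At an atom of $\gamma_B$ we have $|\partial_zF|\geq t/(2\sup J)$. Since $\partial_z^2F$ is bounded independently of $N$, for large $N$ there is no second zero at distance less than $\delta_N/8$. This is (b).

For (c) we condition on the columns outside $B$, and call $\pi_B$ the conditional density of $u_B$. By the coarea formula the conditional average of $\gamma_B$ has density $1_{\cE_B}H_B$, where
\be
H_B(z)=\int_{\{u:\,F(u,z)=0\}}\pi_B(u)\,\chi\big(|\partial_zF|^2J^2/t^2\big)\,\frac{|\partial_zF|^2}{J}
\ee
is an integral over a submanifold of codimension two. On the support of the integrand $J$ is bounded below. So $\mathrm{Re}F$ and $\mathrm{Im}F$ can be used as two of the coordinates in charts of uniform size, with uniformly bounded derivatives. It follows that $H_B$ is bounded and Lipschitz on $\cA$, uniformly in $N$ and in the conditioning. The set $\cE_B$ is empty, or it is $\cA$ with discs removed whose total perimeter is at most $2\pi q\sum_kR_k^d\delta_k\leq C$. Its indicator thus changes by at most $C|\zeta|$ in $L^1$ under translation by $\zeta$. Averaging and summing over $B$ gives (c). \done

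We can now take the large volume limit. Fix $\alpha>0$ and the corresponding $R$ and $K$. For large $L$ choose $N$ with $(\log L)^{2d+3}\leq R_N\leq(\log L)^{4d+6}$. Fill $\Lambda$ with a grid of cubes of side $R_N$, separated by corridors of width $\lceil\log^2L\rceil$. Let $\xi_i$ and $\gamma_i$ be the measures belonging to the $i$-th cube, and let a bar denote the average conditional on the columns outside all cubes. Under this conditioning the cubes are independent. Lemma 2 with $\ell=\lceil\log^2L\rceil$, and with $r=V^{-1/2}$ or $r=h$, gives
\be
\big\langle\|\xi[f]-\textstyle\sum_i\xi_i[f]\|_1\big\rangle\to0\ ,\qquad
\big\langle\|\rho_h-V^{-1}\sum_i\xi_i*\phi_h\|_1\big\rangle\to0\ .
\label{boxes}
\ee
Let $H$ be the density of $V^{-1}\sum_i\bar\gamma_i$. By (c) it changes by at most $K|\zeta|$ in $L^1$ under translation by $\zeta$. By independence $V^{-1}\sum_i(\gamma_i-\bar\gamma_i)*\phi_h$ tends to zero in mean $L^1$ norm. Together with (a) and eq.~(\ref{boxes}) this yields
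\be
\limsup_{L\to\infty}\big\langle\|\rho_h-H\|_1\big\rangle\leq\alpha+Kh\ .
\label{equi}
\ee
Any subsequential limit in law $\nu$ of $\xi/V$ therefore satisfies
\be
\big\langle\|\nu*\phi_h-\nu*\phi_{h'}\|_1\big\rangle\leq2\alpha+K(h+h')\ .
\label{cauchy}
\ee
As $\alpha$ is arbitrary, $\nu*\phi_h$ is a Cauchy family in mean $L^1$ norm. Its limit is a density for $\nu$, which proves (ii).

For (iii) put $\tilde f=1-e^{-f}$ and $Y_i=1-e^{-\xi_i[f]}$. By eq.~(\ref{boxes}) we may replace $\int\varphi\,e^{-\xi[f]}$ by $\int\varphi\prod_i(1-Y_i)$. Changing one cube alters this integral by at most $CR_N^d/V$. By the Efron--Stein inequality its conditional variance is at most $CR_N^d/V\to0$. We may therefore replace it by its conditional average $\int\varphi\prod_i(1-\bar Y_i)$.

The window in which $f$ probes the spectrum has diameter $O(V^{-1/2})$, which is much smaller than $\delta_N$. By (b), a window containing an atom of $\gamma_i$ contains no other eigenvalue of that cube. Hence
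\be
\gamma_i[\tilde f]\leq Y_i\leq\xi_i[\tilde f]\ ,
\ee
and (a) gives $\sum_i\|\bar Y_i-\bar\gamma_i[\tilde f]\|_1\leq C\alpha$. By (c) we have $\bar\gamma_i[\tilde f]\leq CKR_N^d/V$, so $\sum_i\bar\gamma_i[\tilde f]^2\to0$ uniformly in $z$. Up to an error $C\alpha+o(1)$ our integral thus equals $\int\varphi\exp(-\sum_i\bar\gamma_i[\tilde f])$. Finally
\be
\sum_i\bar\gamma_i[\tilde f](z)=\int d^2\zeta\,\tilde f(\zeta)\,H\big(z+\zeta/\sqrt V\big)
\ee
differs from $H(z)\int\tilde f$ by $o(1)$ in $L^1$. By eq.~(\ref{equi}) the upper limit in eq.~(\ref{poisson}) is at most $C(\alpha+Kh)$. Letting $h\to0$ and then $\alpha\to0$ proves (iii).

It remains to derive the spacing distribution. Fix $h$. By (ii), (iii) and Skorokhod's representation, any sequence of volumes has a subsequence that can be realized so that almost surely two things happen. The measures $\xi/V$ converge to $\rho\,d^2z$. And for $z$ uniform in $|z|<2$, the pair formed by $z$ and the configuration $\{\sqrt V(\lambda_j-z)\}$ converges in law to $z$ and a Poisson process of intensity $\rho(z)$. In particular $\rho_h\to\rho*\phi_h$ uniformly, and this limit is positive almost everywhere on $\{\rho>0\}$. We write
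\be
\frac{\#\{j:x_j>x\}}{V}=\int d^2z\sum_j\phi\big(\sqrt V(\lambda_j-z)\big)\,1_{\{x_j>x\}}\ .
\label{palm}
\ee
The integrand converges in law by the continuous mapping theorem. It is dominated by $\xi[\phi](z)$. The latter is uniformly integrable, because it is nonnegative, converges in law, and has the same integral $q$ as its limit. By the Mecke formula for Poisson processes \cite{LP}, eq.~(\ref{palm}) converges to
\be
\int d^2z\,\rho(z)\exp\left[-\frac{\pi x^2}{4}\,\frac{\rho(z)}{(\rho*\phi_h)(z)}\right]\ .
\ee
Treating the regions $\rho\leq2\rho*\phi_h$ and $\rho>2\rho*\phi_h$ separately, we see that this differs from $qe^{-\pi x^2/4}$ by at most $(2+2x^2)\|\rho-\rho*\phi_h\|_1$. By eq.~(\ref{cauchy}) the average of this norm is at most $2\alpha+Kh$, for every subsequential limit. This proves (iv) and completes the proof of the Theorem.

\medskip
To summarize, we have determined the local spectral statistics of the quenched and phase quenched staggered Dirac operator with gauge group $SU(n)$, $n\geq3$, at any fixed coupling and temporal extent and at sufficiently large chemical potential. The thin ring carries a two-dimensional density and its eigenvectors are localized. Around a randomly chosen point its eigenvalues form a Poisson process, in place of the determinantal correlations of the matrix models. The spreading into the plane can be traced to eq.~(\ref{branches}), where the asymmetry between forward and backward hopping distinguishes the determinant from its conjugate. The value of the threshold, the statistics at an individual prescribed point, and the transition to level repulsion at smaller $\mu$ are left open.

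\end{document}
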